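# Weak Optimal Transport: When is the Dual Potential Concave?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of a weak transport problem can be restricted to convex potentials precisely when the cost decreases in convex order. We ask which other shapes can be imposed on the potentials, starting with concavity.

We show that the dual can be restricted to *concave* potentials only if the cost is separable, so that the product coupling is always optimal. This holds for all lower semicontinuous convex costs and for each fixed first marginal. We then treat all closed convex cones that contain the affine functions and are invariant under changes of origin and units. Such a cone carries the potentials of a non-degenerate, non-separable problem if and only if it contains the absolute value of a coordinate. In particular, every proper affine-invariant cone with this property consists of convex functions.

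## 1. Introduction

In the weak transport problem of Gozlan, Roberto, Samson and Tetali [7], the cost may depend nonlinearly on the law to which a point is sent. In many applications the dual potentials can be taken convex, see e.g. [6, 7].

Let us fix notation. Let $X$ be Polish, $\mu\in\mathcal P(X)$ and $p\ge1$. We write $\mathcal P_p$ for the probabilities on $\mathbb R^d$ with finite $p$-th moment, endowed with the Wasserstein distance $W_p$. Throughout, $C:X\times\mathcal P_p\to[0,\infty]$ is lower semicontinuous (lsc) and convex in its second argument. We study
$$V(\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,d\mu(x),\qquad \nu\in\mathcal P_p,$$
and always assume $V\not\equiv\infty$. Let $\mathcal C_p$ be the continuous functions on $\mathbb R^d$ bounded in modulus by a multiple of $1+|y|^p$, and $\mathcal C_{b,p}$ those among them that are bounded below. By [1, Theorem 1.3],
$$V(\nu)=\sup_{\psi\in\mathcal C_{b,p}}\mu(\psi^C)-\nu(\psi),\qquad \psi^C(x):=\inf_{\rho\in\mathcal P_p}\rho(\psi)+C(x,\rho).\tag{1}$$
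We say that the dual *restricts to* a class $E$ of functions if
$$V(\nu)=\sup_{\psi\in E\cap\mathcal C_p}\mu(\psi^C)-\nu(\psi)\qquad\text{for all }\nu\in\mathcal P_p.$$

Pramenković [10, Theorem 1.1] proved that the dual restricts to convex functions, for all $\mu$, exactly when $C$ is decreasing in the convex order $\preceq_c$. One may expect $\preceq_c$-increasing costs to have concave potentials. If $\mu$ is a Dirac mass, this is indeed so, in line with the theory of local utility functions [8, 4].

The extension to general cones in [10, Theorem 6.1] requires stability under suprema, which concave functions lack. Yang and Yang [12] showed, on compact spaces, that a lattice condition of this kind is necessary for all ordered pairs of measures to admit Strassen couplings. Neither result says which costs admit the restriction when the condition fails. To our knowledge this question has not been considered.

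There is one trivial source of examples. Call the problem *separable* if there are $b\in L^1(\mu)$ and $G:\mathcal P_p\to(-\infty,\infty]$ such that
$$C(x,\cdot)=b(x)+G\qquad\text{for $\mu$-a.e. }x.$$
By Jensen's inequality, $V=\mu(b)+G$ and $\mu\otimes\nu$ is then optimal for every $\nu$. Our first result says that for concave potentials there are no other examples.

**Theorem 1.1.** *The following are equivalent.*

1. *The dual restricts to concave functions.*
2. *$V$ is $\preceq_c$-increasing.*
3. *The problem is separable and $G$ is $\preceq_c$-increasing.*

Concavity is one case of a dichotomy. A *test cone* is a convex cone $E\subseteq\mathcal C(\mathbb R^d)$ that contains the affine functions and is closed under locally uniform convergence. It is *unit-free* if it is stable under all substitutions $y_k\mapsto\alpha_ky_k+\beta_k$, $k=1,\dots,d$, with $\alpha_k>0$.

The problem is *non-degenerate* if $V(\nu)<\infty$ for some $\nu$ with $\mathrm{Leb}\ll\nu$. This covers the boundedness condition (B) of [10], relative entropy with respect to a Gaussian, and the martingale constraint. A class $E$ is *realizable* if the dual of some non-degenerate, non-separable problem restricts to $E$.

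**Theorem 1.2.** *A unit-free test cone is realizable if and only if it contains $y\mapsto|y_k|$ for some $k$.*

**Corollary 1.3.** *Let $E\ne\mathcal C(\mathbb R^d)$ be a test cone that is stable under all invertible affine substitutions. Then $E$ is realizable if and only if*
$$\{h\circ\ell:\ h\text{ convex},\ \ell:\mathbb R^d\to\mathbb R\text{ linear}\}\subseteq E\subseteq\{\text{convex functions}\}.$$

In this sense convexity is the only affine-invariant shape available to weak transport potentials. Non-degeneracy cannot be dropped from these two statements, see Section 5.3.

The proofs lower a potential at finitely many points. If the admissible potentials have no corners, such a "dent" can be moved without changing the $C$-conjugate. All dents can then be merged into one, and the conjugates form a totally ordered family, which forces separability.

Section 2 contains preparatory material, and Section 3 carries out this argument. The main theorems are proved in Section 4 and applied to classical stochastic orders in Section 5. In Section 6 we weaken the invariance assumption for smooth costs.

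## 2. Preliminary Results

### 2.1. The Dual Functional

Let $\psi:\mathbb R^d\to\mathbb R$ be Borel and bounded below by a multiple of $1+|y|^p$. Suppose that $V(\nu_0)+\nu_0(\psi)<\infty$ for some $\nu_0$, and let $\pi^0\in\Pi(\mu,\nu_0)$ have finite cost. Then $\psi^C$ is universally measurable [3, Proposition 7.47] and lies below the integrable function $\pi^0_x(\psi)+C(x,\pi_x^0)$. Hence
$$F(\psi):=\mu(\psi^C)\in[-\infty,\infty)$$
is well defined. The maps $\psi\mapsto\psi^C(x)$ and $F$ are increasing and concave, and they commute with adding constants.

**Lemma 2.1.** *For such $\psi$ we have $F(\psi)=\inf_{\nu\in\mathcal P_p}V(\nu)+\nu(\psi)$.*

*Proof.* Integrating $\psi^C(x)\le\pi_x(\psi)+C(x,\pi_x)$ gives "$\le$".

For the converse, let $r_n:=\max(\psi^C,-n)+1/n$. By measurable selection [3, Proposition 7.50], there is a universally measurable kernel with $\rho_x(\psi)+C(x,\rho_x)\le r_n(x)$ for $\mu$-a.e. $x$. Use $\rho_x$ on $A_k:=\{x:\rho_x(|\cdot|^p)\le k\}$ and $\pi^0_x$ elsewhere. The resulting second marginals $\nu_k$ belong to $\mathcal P_p$, and $\limsup_kV(\nu_k)+\nu_k(\psi)\le\mu(r_n)$. Now let $n\to\infty$. ∎

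Let $\mathcal D$ be the countable set of finite minima of functions $q+N|\cdot-z|^p$ with $q\in\mathbb Q$, $N\in\mathbb N$, $z\in\mathbb Q^d$. Every $\psi\in\mathcal C_p$ is the pointwise infimum of its majorants in $\mathcal D$, and hence a decreasing limit of them. Applying (1) with $\delta_x$ in place of $\mu$ gives
$$C(x,\rho)=\sup_{h\in\mathcal D}h^C(x)-\rho(h)\qquad\text{for all }x,\rho.\tag{2}$$

We next fix a reference measure. Choose a sequence $(\nu_n)$ with $V(\nu_n)<\infty$ that includes:

- for each $h\in\mathcal D$, a minimizing sequence in Lemma 2.1;
- for each rational open ball charged by some measure of finite value, one such measure;
- in the non-degenerate case, a measure dominating $\mathrm{Leb}$.

Let $\nu^*$ be a mixture of the $\nu_n$ with positive weights. By (1), $V$ is convex and lsc, so sufficiently fast decay of the weights ensures $\nu^*\in\mathcal P_p$ and $V(\nu^*)<\infty$. Every measure of finite value is concentrated on $\operatorname{supp}\nu^*$.

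By the de la Vallée Poussin criterion, there is a continuous $\omega\ge0$ with $\nu^*(\omega)<\infty$ and $\omega(y)/|y|^p\to\infty$ as $|y|\to\infty$. Since all $\nu_n$ integrate $\omega$, Lemma 2.1 gives $F(h+\varepsilon\omega)\downarrow F(h)$ for $h\in\mathcal D$. Equivalently,
$$(h+\varepsilon\omega)^C\to h^C\quad\text{in }L^1(\mu)\text{ as }\varepsilon\downarrow0.\tag{3}$$
Lemma 2.1 also shows that every $\phi\in\mathcal C_p$ with $F(\phi)\ge a$ satisfies
$$\nu^*(\omega-\phi)\le M_a:=\nu^*(\omega)+V(\nu^*)-a.\tag{4}$$

### 2.2. Obstacles and Their Minorants

An *obstacle* is an lsc function $\psi:\mathbb R^d\to\mathbb R$ with $\psi\le\omega$ and $\psi(y)/|y|^p\to\infty$. Its conjugate lies in $L^1(\mu)$, and for $\phi\le\psi$ we have $\|\psi^C-\phi^C\|_{L^1(\mu)}=F(\psi)-F(\phi)$.

**Lemma 2.2.** *Suppose that the dual restricts to a convex cone $E$ containing the constants. For every obstacle $\psi$ and every $\varepsilon>0$ there is $\phi\in E\cap\mathcal C_p$ with $\phi\le\psi$ and $F(\phi)\ge F(\psi)-\varepsilon$.*

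*Proof.* For $\phi\in E\cap\mathcal C_p$ with $F(\phi)>-\infty$, put $\Lambda(\nu,\phi):=F(\phi)+\nu(\psi-\phi)$. For each $\nu$,
$$\sup_\phi\Lambda(\nu,\phi)=V(\nu)+\nu(\psi)\ge F(\psi).$$
Thus the sets $\{\nu:\Lambda(\nu,\phi)\le F(\psi)-\varepsilon\}$ have empty intersection. They are compact in $\mathcal P_p$, because $\psi-\phi$ is lsc and grows faster than $|y|^p$. So finitely many of them, given by $\phi_1,\dots,\phi_n$, already have empty intersection.

The convex set $\{(\Lambda(\nu,\phi_j))_{j\le n}:\nu(\psi)<\infty\}$ therefore misses the orthant $(-\infty,F(\psi)-\varepsilon]^n$. Separation and the concavity of $F$ yield a convex combination $\phi$ of the $\phi_j$ with $\Lambda(\nu,\phi)\ge F(\psi)-\varepsilon$ whenever $\nu(\psi)<\infty$. Taking Dirac masses shows that $\phi+\min(\psi-\phi)$ has the required properties. ∎

## 3. Rigidity Considerations

Let $U\subseteq\mathbb R^d$ be nonempty, convex and open in its affine hull. Fix coordinates on this hull, taking the standard ones if $U=\mathbb R^d$.

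A function $\phi:U\to\mathbb R$ has a *corner* at $y$ if it is touched from below at $y$ by a function differentiable at $y$, while some partial derivative of $\phi$ at $y$ does not exist. Concave functions have no corners. This is the observation behind the envelope theorem of Benveniste and Scheinkman [2].

For $\mathcal F\subseteq\mathcal C_p$ and $a\in\mathbb R$, write $\mathcal F_a:=\{\phi\in\mathcal F:\phi\le\omega,\ F(\phi)\ge a\}$.

**Proposition 3.1.** *Assume the following.*

- *(a) Each $\mathcal F_a$ is locally uniformly bounded and locally equi-Lipschitz on $U$.*
- *(b) Each obstacle $\psi$ has minorants $\phi_n\in\mathcal F$ with $F(\phi_n)\to F(\psi)$ that converge locally uniformly on $U$ to a function without corners.*
- *(c) Either $U=\mathbb R^d$, or $\mathcal F$ consists of concave functions and $\operatorname{supp}\nu^*\subseteq\overline U$.*

*Then the problem is separable.*

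For an obstacle $\psi$, let $\psi[y,s]$ be the obstacle equal to $\min(\psi(y),s)$ at $y$ and to $\psi$ elsewhere. We say that it arises from $\psi$ by a *dent* at $y$. The key fact is that dents can be moved.

**Lemma 3.2.** *Assume (a) and (b). For every obstacle $\psi$, all $y,y'\in U$ and all $s\in\mathbb R$, there is $s'\in\mathbb R$ with $\psi[y',s']^C=\psi[y,s]^C$ $\mu$-a.e.*

*Proof.* Put $T(z,t):=\psi[z,t]^C$ and $f(z,t):=\mu(T(z,t))$. Both are increasing, concave and $1$-Lipschitz in $t$, and $f(z,t)=F(\psi)$ for $t\ge\psi(z)$. Let $c:=f(y,s)$. If $c=F(\psi)$, then $T(y,s)=\psi^C$ a.e., and we take $s'=\psi(y')$. So assume $c<F(\psi)$.

For $z\in U$ we have $f(z,t)\to-\infty$ as $t\to-\infty$. Otherwise (b) would give elements of a single $\mathcal F_a$ with arbitrarily negative values at $z$, contrary to (a). By concavity there is a unique $u(z)$ with $f(z,u(z))=c$, and $f(z,t)\ge c$ holds exactly for $t\ge u(z)$. It suffices to show that
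$$\Phi(z):=T(z,u(z))\in L^1(\mu)$$
does not depend on $z\in U$.

Fix $z_0\in U$ and apply (b) to $\psi[z_0,u(z_0)]$. We get minorants $\phi_n$ with $\phi_n^C\to\Phi(z_0)$ in $L^1(\mu)$, whose limit $\phi$ satisfies $\phi(z_0)\le u(z_0)$. For every $z\in U$ we have $\phi_n\le\psi[z,\phi_n(z)]$. Taking conjugates and passing to the limit gives
$$\Phi(z_0)\le T(z,\phi(z))\qquad\mu\text{-a.e.}$$
Integration yields $u(z)\le\phi(z)$, so $u$ touches $\phi$ from below at $z_0$.

Since $T$ is $1$-Lipschitz in $t$, we also obtain $\Phi(z_0)-\Phi(z)\le\phi(z)-u(z)$ a.e. The left-hand side has integral zero, and therefore
$$\|\Phi(z)-\Phi(z_0)\|_{L^1(\mu)}\le2\,(\phi(z)-u(z)).\tag{5}$$

The function $\phi$ is a limit of elements of $\mathcal F_{c-1}$. On a compact $K\subseteq U$ it thus has a Lipschitz constant $L_K$ that does not depend on $z_0$. For $z,z_0\in K$ we get
$$u(z)-u(z_0)\le\phi(z)-\phi(z_0)\le L_K|z-z_0|.$$
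Hence $u$ is locally Lipschitz, and by (5) so is $\Phi$.

By Rademacher's theorem, $u$ is differentiable at almost every $z_0$. At such a point the partial derivatives of the corresponding $\phi$ exist, as $\phi$ has no corner. They equal those of $u$, since $\phi-u$ has a minimum there. By (5), the partial derivatives of $\Phi$ vanish at $z_0$. So for each $k\in L^\infty(\mu)$, the locally Lipschitz function $z\mapsto\mu(k\Phi(z))$ has zero gradient a.e., and is constant on $U$. ∎

*Proof of Proposition 3.1.* Let $(z_j)_{j\ge1}$ be dense in $U$, and let $\Gamma$ be the closure in $L^1(\mu)$ of $\{\omega[z_1,s]^C:s\in\mathbb R\}$. This set is totally ordered, so two of its elements with equal integrals coincide.

*Step 1: Finitely many dents.* Suppose that $\psi$ arises from $\omega$ by dents at $z_1,\dots,z_n$. By Lemma 3.2, the dent at $z_n$ can be moved to $z_1$ without changing the conjugate. Two dents at $z_1$ amount to one, so induction gives $\psi^C\in\Gamma$.

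*Step 2: Continuous obstacles.* Let $\psi=h+\varepsilon\omega-\kappa$, where $h\in\mathcal D$, $0<\varepsilon<1$, and the constant $\kappa$ is so large that $\psi\le\omega$. We claim that $\psi^C\in\Gamma$.

Let $\psi_n$ equal $\psi$ at $z_1,\dots,z_n$ and $\omega$ elsewhere. By (b) there are $\phi_n\in\mathcal F$ with $\phi_n\le\psi_n$ and $F(\phi_n)\ge F(\psi_n)-1/n$. Since $\psi_n\ge\psi$, they lie in $\mathcal F_{F(\psi)-1}$. Hence (a) and the density of $(z_j)$ give $\limsup_n\phi_n\le\psi$ on $U$.

In the second case of (c), this inequality extends to $y\in\overline U$. Indeed, $y_t:=(1-t)y+tz_1\in U$ for $0<t<1$, and concavity gives
$$(1-t)\limsup_n\phi_n(y)\le\psi(y_t)-t\inf_n\phi_n(z_1).$$
It remains to let $t\downarrow0$. In both cases the inequality thus holds on $\operatorname{supp}\nu^*$.

If $V(\nu)+\nu(\psi)<\infty$, then $\nu$ is concentrated on $\operatorname{supp}\nu^*$ and integrates $\omega$. As $\phi_n\le\omega$, Fatou's lemma gives
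$$\limsup_nF(\psi_n)\le V(\nu)+\limsup_n\nu(\phi_n)\le V(\nu)+\nu(\psi).$$
By Lemma 2.1, $F(\psi_n)\to F(\psi)$. Therefore $\psi_n^C\to\psi^C$ in $L^1(\mu)$, and the claim follows from Step 1.

*Step 3: Separability.* Let $h,h'\in\mathcal D$. After subtracting suitable constants, $h+\varepsilon\omega$ and $h'+\varepsilon\omega$ are obstacles with the same value of $F$. By Step 2 their conjugates then coincide a.e. Letting $\varepsilon\downarrow0$ and using (3), we find that
$$b:=h^C-F(h)\in L^1(\mu)$$
does not depend on $h\in\mathcal D$. Since $\mathcal D$ is countable, (2) shows that outside a single $\mu$-null set,
$$C(x,\rho)=b(x)+\sup_{h\in\mathcal D}\big(F(h)-\rho(h)\big)\qquad\text{for all }\rho.\qquad∎$$

## 4. Proof of the Main Theorems

### 4.1. Concave Potentials

*Proof of Theorem 1.1.* Each of 1 and 3 clearly implies 2.

*1 implies 3.* Let $\mathcal F$ be the concave functions in $\mathcal C_p$, and let $U$ be the relative interior of the convex hull of $\operatorname{supp}\nu^*$. Then (c) holds.

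For a ball $B$ with $\nu^*(B)>0$, let $y_B$ be the barycenter of $\nu^*$ conditioned on $B$. If $\phi\in\mathcal F_a$, then (4), Jensen's inequality and $\omega\ge0$ give
$$\phi(y_B)\ge-M_a/\nu^*(B).$$
The convex hull of the points $y_B$ is dense in $\overline U$, so it contains $U$. If $\mathcal F_a$ is nonempty, the concave function $\inf_{\phi\in\mathcal F_a}\phi$ is therefore finite on $U$, and hence locally bounded there. Since also $\phi\le\omega$, the family $\mathcal F_a$ is locally uniformly bounded on $U$. By concavity it is locally equi-Lipschitz, which is (a).

Condition (b) follows from Lemma 2.2 and the Arzelà–Ascoli theorem, because the limit is concave. By Proposition 3.1 the problem is separable, and $G=V-\mu(b)$ is $\preceq_c$-increasing.

*2 implies 1.* By Lemma 2.1, it suffices to represent $V$ as a supremum of maps $\nu\mapsto\nu(g)$ with $g\in\mathcal C_p$ convex. Put
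$$V_n(\nu):=\inf_{\eta\in\mathcal P_p}V(\eta)+nW_p^p(\nu,\eta).$$
These functions are convex, nonnegative and locally Lipschitz. They increase to $V$, and $V_n(\delta_y)\le A_n(1+|y|^p)$ for some constant $A_n$.

They are also $\preceq_c$-increasing. To see this, let $\nu'\preceq_c\nu$. Glue a martingale coupling $(Y',Y)$ of $\nu',\nu$, which exists by Strassen's theorem [11], to an optimal coupling $(Y,Z)$ of $\nu,\eta$. The law $\eta'$ of $\mathbb E[Z\mid Y']$ satisfies $\eta'\preceq_c\eta$ and $W_p(\nu',\eta')\le W_p(\nu,\eta)$. So it is enough to represent each $V_n$.

Let $\nu$ be finitely supported in a closed ball $K$, and let $g$ range over convex Lipschitz functions. Monotonicity and the minimax theorem [5] give
$$V_n(\nu)=\min_{\xi\in\mathcal P(K)}\sup_g\,\big[V_n(\xi)+\nu(g)-\xi(g)\big]=\sup_g\min_{\xi\in\mathcal P(K)}\big[V_n(\xi)+\nu(g)-\xi(g)\big].$$
For $\varepsilon>0$ we thus find a convex $g_K$ with $\nu(g_K)\ge V_n(\nu)-\varepsilon$ and $\xi(g_K)\le V_n(\xi)$ for all $\xi\in\mathcal P(K)$.

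In particular $g_K\le A_n(1+|y|^p)$ on $K$, and $g_K$ is bounded below at the atoms of $\nu$, uniformly in $K$. As $K\uparrow\mathbb R^d$, a subsequence therefore converges locally uniformly to a convex $g\in\mathcal C_p$. It satisfies $\nu(g)\ge V_n(\nu)-\varepsilon$. Moreover $\xi(g)\le V_n(\xi)$ for compactly supported $\xi$, and by continuity for all $\xi\in\mathcal P_p$.

This proves the representation at finitely supported measures. By conditioning on finite partitions, any $\nu\in\mathcal P_p$ is a $W_p$-limit of finitely supported $\nu'\preceq_c\nu$. Since $\nu(g)\ge\nu'(g)$ and $V_n$ is continuous, the representation holds at $\nu$ too. ∎

### 4.2. Unit-Free Cones

Sign conditions on derivatives are understood in the sense of distributions.

**Lemma 4.1.** *Let $E$ be a unit-free test cone with $|y_k|\notin E$. There are $m\ge2$ and $\varsigma\in\{-1,1\}$ such that every function $g(t)=\phi(y+te_k)$, with $\phi\in E$ and $y\in\mathbb R^d$, satisfies $\varsigma g^{(m)}\ge0$ and has no corner.*

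*Proof.* The set $E_k:=\{g\in\mathcal C(\mathbb R):(y\mapsto g(y_k))\in E\}$ is a unit-free test cone on $\mathbb R$. It contains the functions in the statement, as one sees by letting $\alpha_j\downarrow0$ for $j\ne k$.

Since $E_k\ne\mathcal C(\mathbb R)$, the Hahn–Banach theorem gives a compactly supported signed measure $\sigma\ne0$ that is nonnegative on $E_k$. It annihilates the affine functions, so its first nonzero moment has some order $m\ge2$. Let $\varsigma$ be the sign of this moment. For smooth $g\in E_k$, Taylor expansion of
$$\int g(\beta+\alpha t)\,d\sigma(t)\ge0$$
as $\alpha\downarrow0$ gives $\varsigma g^{(m)}(\beta)\ge0$. Mollification preserves $E_k$, so $\varsigma g^{(m)}\ge0$ for all $g\in E_k$.

If $m\ge3$, then $g$ is $C^1$. If $m=2$ and $\varsigma=-1$, then $g$ is concave. Otherwise $g$ is convex, and as $\alpha\downarrow0$ the functions $(g(\beta+\alpha t)-g(\beta))/\alpha$ converge to $\max(g'_-(\beta)t,\,g_+'(\beta)t)\in E_k$. Since $|t|\notin E_k$, the two slopes agree. ∎

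**Lemma 4.2.** *Let $E$ be a unit-free test cone containing no $|y_k|$. Let $\mathcal G\subseteq E$ be such that, for every compact $K$,*
$$\sup_{\phi\in\mathcal G}\mathrm{Leb}(K\cap\{|\phi|>M\})\to0\qquad\text{as }M\to\infty.$$
*Then $\mathcal G$ is locally uniformly bounded and locally equi-Lipschitz.*

*Proof.* Put $I:=[-R,R]$ and $J:=[-3R,3R]$. Below, $A$ denotes constants depending only on $R$ and the orders $m$ from Lemma 4.1.

First let $g\in\mathcal C(\mathbb R)$ satisfy $\varsigma g^{(m)}\ge0$ and $\mathrm{Leb}(J\cap\{|g|>M\})\le R/2$. In the set $\{|g|\le M\}$, choose $m$ nodes in $[-3R,-2R]$ at mutual distance at least $R/(4m)$, and one node in $[2R,3R]$. Let $P$ interpolate $g$ at the $m$ left nodes. Let $Q$ interpolate $g$ at $m-1$ of these and at the right node.

Each interpolation error is a divided difference of order $m$ times the node polynomial. These divided differences have a fixed sign, while the two node polynomials have opposite signs on $I$. Hence $g$ lies between $P$ and $Q$ on $I$, and $|g|\le AM$ there.

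Now replace a node common to $P$ and $Q$ by a point $t_0\in I$. The same argument gives $|g(t)-g(t_0)|\le AM|t-t_0|$ on $I$.

In dimension $d$, choose $M$ such that $\mathrm{Leb}(J^d\cap\{|\phi|>M\})\le(R/2)^d$ for all $\phi\in\mathcal G$. By Fubini's theorem and the one-dimensional bound, for every $t\in I$ we have $|\phi(t,\cdot)|\le AM$ on $J^{d-1}$ outside a set of measure at most $(R/2)^{d-1}$. Repeating this in the other variables gives $|\phi|\le A^dM$ on $I^d$.

As $R$ is arbitrary, $\mathcal G$ is locally uniformly bounded. The one-dimensional Lipschitz estimate then applies on every coordinate line. ∎

*Proof of Theorem 1.2.* Suppose that $E$ contains no $|y_k|$ and that the dual of a non-degenerate problem restricts to $E$. Take $U=\mathbb R^d$ and $\mathcal F=E\cap\mathcal C_p$.

By (4), Markov's inequality and $\mathrm{Leb}\ll\nu^*$, each $\mathcal F_a$ satisfies the hypothesis of Lemma 4.2. This gives (a). Condition (b) follows from Lemma 2.2 and the Arzelà–Ascoli theorem: the limit lies in $E$, so it has no corner by Lemma 4.1. By Proposition 3.1 the problem is separable.

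Conversely, suppose that $|\ell|\in E$ for a linear form $\ell\ne0$. Adding translates of $|\ell|$ and affine functions, and taking limits, we see that $h\circ\ell\in E$ for every convex $h:\mathbb R\to\mathbb R$. Let $\mu$ be uniform on $X=\{0,1\}$, and set
$$C(x,\rho):=\sqrt{1+(x-\rho(\ell))^2}.\tag{6}$$
This problem is non-degenerate and non-separable.

For $\psi\in\mathcal C_{b,p}$, the function $h(t):=\inf\{\rho(\psi):\rho(\ell)=t\}$ is finite, convex and bounded below, and $h\circ\ell\le\psi$. Jensen's inequality gives $(h\circ\ell)^C=\psi^C$, as in the usual treatment of barycentric costs [7]. By (1), the dual restricts to $E$. ∎

*Proof of Corollary 1.3.* The two inclusions imply realizability by Theorem 1.2.

Conversely, let $E$ be realizable. Theorem 1.2 and affine invariance give the first inclusion. Let $E_1$ be as in the proof of Lemma 4.1. By affine invariance, $E_1$ contains the restrictions of elements of $E$ to arbitrary lines, and $g\circ\ell\in E$ for all $g\in E_1$ and all linear $\ell$. Sums of functions of one linear form are dense in $\mathcal C(\mathbb R^d)$, so $E_1\ne\mathcal C(\mathbb R)$.

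Take a compactly supported $\sigma\neq0$ that is nonnegative on $E_1$, and thus on all convex functions. Its second moment is positive. Otherwise, testing with the convex functions $Nt^2\pm g$, for $g\in C_c^\infty$ and large $N$, would give $\sigma=0$. The Taylor argument of Lemma 4.1 now shows that all elements of $E_1$ are convex. Hence so are all elements of $E$. ∎

## 5. Applications

### 5.1. Classical Stochastic Orders

Many standard orders [9] are generated by sign conditions on partial derivatives. For these cones we obtain a complete answer, also when monotonicity is imposed.

**Corollary 5.1.** *Let $E\subseteq\mathcal C(\mathbb R^d)$ be defined by any family of inequalities $\varsigma\,\partial^\alpha\psi\ge0$, with $\varsigma=\pm1$ and $|\alpha|\ge1$. Then $E$ is realizable if and only if it contains $(y_k)_+$ or $(-y_k)_+$ for some $k$.*

*Proof.* If neither function lies in $E$, the family contains one of the following:

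- $-\partial_k^2\psi\ge0$;
- $\varsigma\partial_k^m\psi\ge0$ for some $m\ge3$;
- both inequalities $\pm\partial_k\psi\ge0$, which imply the first option.

Suppose this happens for every $k$. The resulting $d$ inequalities of order at least two define a unit-free test cone that includes $E$ and contains no $|y_k|$. That cone is not realizable, so neither is $E$.

If $(y_k)_+\in E$, then $E$ contains all increasing convex functions of $y_k$. Argue as for (6), with the cost $(x-\rho(y_k))_+$ and with $h(t):=\inf\{\rho(\psi):\rho(y_k)\ge t\}$. The case of $(-y_k)_+$ is symmetric. ∎

The supermodular, submodular and directionally convex functions are therefore realizable. The componentwise concave functions are not. On the line, neither are the $s$-convex or $s$-concave functions for any $s\ge3$, nor the test functions of third-order stochastic dominance.

### 5.2. Mean-Preserving Contractions

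Strassen's theorem implies that a mean-preserving spread of a mixture splits into spreads of its components. For contractions, the corresponding statement fails for every nontrivial pair of constraints.

**Corollary 5.2.** *Let $K_0,K_1\subseteq\mathcal P_p$ be nonempty, closed and convex. Suppose that whenever $\nu\in\frac12(K_0+K_1)$ and $\nu'\preceq_c\nu$, also $\nu'\in\frac12(K_0+K_1)$. Then $K_0=K_1$.*

*Proof.* Let $\mu$ be uniform on $\{0,1\}$, and let $C(i,\cdot)$ be $0$ on $K_i$ and $\infty$ elsewhere. Then $V$ is $\preceq_c$-increasing, so the problem is separable by Theorem 1.1. ∎

### 5.3. A Degenerate Problem

Let $d=1$, $p=4$ and $E=\{\psi:\psi^{(4)}\le0\}$. This test cone is affine-invariant and does not contain $|y|$. Let $\mu$ be uniform on $X=\{-1,1\}$, and let $C(x,\rho)$ be $0$ if $\rho=\delta_x$ and $\infty$ otherwise. Then $V(\mu)=0$, and $V=\infty$ elsewhere.

The potentials $\psi(y)=-N(y^2-1)^2+ty$ belong to $E$ and give the dual values
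$$N\int(y^2-1)^2\,d\nu-t\int y\,d\nu.$$
These are unbounded in $(N,t)\in[0,\infty)\times\mathbb R$ unless $\nu=\mu$. So the dual restricts to $E$, although the problem is not separable. Non-degeneracy is thus needed in Theorem 1.2, even though Theorem 1.1 holds without it.

## 6. General Result

Cones such as the superharmonic functions are stable under the maps $y\mapsto\alpha y+\beta$, with $\alpha>0$ and $\beta\in\mathbb R^d$, but are not unit-free. For smooth costs this weaker invariance suffices.

Call $C$ *smooth* if it is real-valued and, for each $x$, there is $L$ with the following property. For every $\rho$ there is an $L$-Lipschitz $g\in C^1(\mathbb R^d)$ such that
$$\lim_{t\downarrow0}\frac{C(x,(1-t)\rho+t\xi)-C(x,\rho)}{t}=\xi(g)-\rho(g)\qquad\text{for all }\xi\in\mathcal P_p.\tag{7}$$

**Theorem 6.1.** *Let $E$ be a test cone stable under translations and dilations. The following are equivalent.*

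1. *The dual of some non-separable problem, with smooth cost and with $\mu$ supported on two points, restricts to $E$.*
2. *$E$ contains $|\ell|$ for some linear form $\ell\ne0$.*

*Proof.* The cost (6) is smooth, so 2 implies 1.

Suppose that 2 fails, and that the dual restricts to $E$ for a smooth cost and a measure $\mu$ with support $\{x_1,x_2\}$. Write $C_i:=C(x_i,\cdot)$ and let $L$ work for both points. We apply Proposition 3.1 with $U=\mathbb R^d$ and with $\mathcal F$ the $L$-Lipschitz functions.

By convexity, the right-hand side of (7) is at most $C(x,\xi)-C(x,\rho)$. In particular $y\mapsto C_i(\delta_y)$ is $L$-Lipschitz. Each $\phi\in\mathcal F_a$ satisfies $a-V(\delta_y)\le\phi(y)\le\omega(y)$, so (a) holds.

To check (b), let $\psi$ be an obstacle. By compactness of sublevel sets, $\rho\mapsto\rho(\psi)+C_i(\rho)$ has a minimizer $\rho_i$. Let $g_i$ be given by (7) at $\rho_i$, and put
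$$\psi_i:=\rho_i(\psi+g_i)-g_i.$$
Perturbing $\rho_i$ towards Dirac masses gives $\psi_i\le\psi$. Convexity of $C_i$ gives $\psi_i^C(x_i)=\psi^C(x_i)$. Hence $\phi:=\max(\psi_1,\psi_2)\in\mathcal F$ is a minorant of $\psi$ with $F(\phi)=F(\psi)$.

We claim that $\phi\in E$. Lemma 2.2, applied to the obstacles $\phi+(\psi-\phi)/n$, provides $\phi_n\in E$ with
$$\phi_n\le\phi+(\psi-\phi)/n\le\psi,\qquad\phi_n^C(x_i)\ge\psi^C(x_i)-1/n\quad(i=1,2).$$
Testing the last inequality with $(1-t)\rho_i+t\delta_y$ yields
$$\phi_n(y)\ge\rho_i(\psi)-\frac{C_i((1-t)\rho_i+t\delta_y)-C_i(\rho_i)}{t}-\frac1{nt}.$$
Letting $n\to\infty$ and then $t\downarrow0$ gives $\liminf_n\phi_n\ge\psi_i$. So $\phi_n\to\phi$ pointwise. The choice $t=1$ shows that the sequence is locally bounded. By dominated convergence, every compactly supported signed measure that is nonnegative on $E$ is nonnegative at $\phi$. The claim follows from the Hahn–Banach theorem.

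Suppose that $\phi$ is not differentiable at some $y$. Then $\psi_1(y)=\psi_2(y)$, and the differentials $\ell_i$ of $\psi_i$ at $y$ differ. As $\alpha\downarrow0$, the functions $(\phi(y+\alpha\,\cdot)-\phi(y))/\alpha\in E$ converge locally uniformly to $\max(\ell_1,\ell_2)$. Thus $|\ell_1-\ell_2|\in E$, a contradiction.

So $\phi$ is differentiable, and (b) holds with the constant sequence $\phi$. The problem is therefore separable. ∎

For instance, suppose that the dual of a smooth cost restricts, for all $\mu$, to the superharmonic functions or to one of the cones $\{\pm\Delta^2\psi\ge0\}$. Then any two of the functions $C(x,\cdot)$ differ by a constant. We do not know whether smoothness can be replaced by non-degeneracy in Theorem 6.1 when $d\ge2$.
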